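# When does the end stop mattering? Approximate forecast horizons for convex storage networks with additive shocks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Storage is scheduled over a finite planning horizon although its operation has no set end. For one storage system with known prices, one can test whether a given horizon suffices. We show that under uncertainty a sufficient horizon can be stated in advance, for any number of systems on any network. The setting is expected-cost minimization with convex stage costs and a cap on the marginal value of energy. Each state of energy receives an additive random shock that, given the exogenous data, is independent over time.

For independent Gaussian shocks, let $D^2$ be the sum of the squared ratios of capacity to shock standard deviation, and let $K$ be the value of the total capacity at the cap. Planning $k$ periods beyond the committed decisions, with any convex terminal value that respects the cap, loses at most $2K\exp(-k/(3D^2+9))$. No discounting, stationarity, monotonicity or strict convexity is needed, and a similar bound holds for non-Gaussian shocks with a density. Conversely, there are single-bus fleets on which every policy loses at least $(K/8)\exp(-\pi^2k/D^2)$ for some future prices. For $D\ge1$ and $\varepsilon\le K/16$, the worst-case look-ahead needed for a loss of $\varepsilon$ is therefore of order $D^2\ln(K/\varepsilon)$.

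## 1. Introduction

Reservoirs, hydrogen caverns, heat stores and batteries make today's dispatch depend on the distant future. Operators handle this with a rolling horizon. They optimize over a *planning horizon*, commit the decisions in a shorter *decision horizon*, and repeat. The planning horizon is a *forecast horizon* if nothing beyond it can change the committed decisions [1]. Its length has to be chosen before the future is known.

Prat et al. [2] study this choice for a price-taking storage system with deterministic prices, following the Lagrangian analysis of Cruise et al. [3]. They test a planning horizon by solving two problems with extreme final levels, and they show that a forecast horizon need not exist. Their test needs the price sequence. From the storage characteristics alone they obtain only a lower bound on the horizon, and their suboptimality bound concerns a single decision horizon. They leave the effect of uncertainty open. Experiments suggest that uncertainty shortens the useful horizon [4], but they provide no guarantee.

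The guarantees available for stochastic problems rest on properties that storage networks generally lack:

- Bounds based on discounting [5, 6] diverge as the discount factor tends to one.
- Bounds based on a coefficient of ergodicity [7] need the transition laws from any two states to overlap. If full and empty storage are $D$ standard deviations apart, the overlap of Gaussian shocks is at most $e^{-D^2/8}$. For small bounded shocks it is zero.
- Monotonicity arguments [8] need optimal decisions to be ordered. This is natural for one stock but not for several stocks on a meshed network.
- Exponential bounds are known for linear-quadratic problems [9], and for controlled diffusions under stability conditions [10, 11]. They do not cover piecewise linear costs with limits on power and energy.

The main contribution of this paper is to show that convexity and additive randomness are enough. Suppose that the stage costs are convex, that the marginal value of energy is capped, and that the states of energy receive full-dimensional shocks that carry no information about the future. Then the influence of the terminal condition decays exponentially, at a rate that depends only on the capacities and the shocks. The rate is unaffected by prices, power limits, efficiencies or the network. We deduce a bound on the loss of a rolling horizon over its entire operation. For Gaussian shocks, we also prove that the rate is the best possible up to an absolute constant. To our knowledge, no such bound was known for general undiscounted convex stochastic programs.

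The proof introduces a four-point measure of the discrepancy between two value functions. Minimization cannot increase this measure, and averaging over a shock contracts it. The couplings that we use are classical: reflection [12, 13] and Mineka's coupling [14]. The comparison of collinear points recalls Korevaar's concavity function [15]. The closest result in spirit is the fundamental gap theorem of Andrews and Clutterbuck [16]. Through the Hopf–Cole transform, it gives a rate of order $1/D^2$ in the special case of Brownian noise and a quadratic control cost.

Section 2 presents the model and the horizons, and Sect. 3 states the results. Section 4 applies them to several classes of storage problems, Sect. 5 discusses their use and limits, and Sect. 6 concludes. All proofs are in the appendices.

## 2. Problem set-up and definitions

### 2.1. Model and assumptions

There are $n$ storage systems. Their states of energy at the end of period $t$ form a vector $s_t$ in $\mathcal S=\prod_i[\underline S_i,\overline S_i]$, and $s_0$ is given. The capacities are $E_i=\overline S_i-\underline S_i>0$.

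At the start of period $t$, the operator observes exogenous data $\omega_t$, such as prices, loads and forecasts. The operator also observes a shock $\xi_t\in\mathbb R^n$, such as inflow or offtake, which moves the state to $z_t=s_{t-1}+\xi_t$. The operator then chooses $s_t\in\mathcal S$ and pays $\ell_t(z_t,s_t)$. The function $\ell_t$ may depend on the history $\omega_{[t]}=(\omega_1,\dots,\omega_t)$, which we omit from the notation.

The leading example is

$$
\begin{aligned}
\ell_t(z,s)=\inf_{p^{\rm C},p^{\rm D},y,e}\quad & f_t(p^{\rm C},p^{\rm D},y)+\sum_i\overline C_i|e_i|\\
\text{s.t.}\quad & s_i=\rho_iz_i+\Delta t\left(\eta_i^{\rm C}p_i^{\rm C}-p_i^{\rm D}/\eta_i^{\rm D}\right)+e_i,\qquad i=1,\dots,n,\\
&(p^{\rm C},p^{\rm D},y)\in\mathcal P_t .
\end{aligned}\tag{1}
$$

Here $p^{\rm C}$ and $p^{\rm D}$ are the charging and discharging powers, $\eta_i^{\rm C}$ and $\eta_i^{\rm D}$ are efficiencies, and $\rho_i\in(0,1]$ models leakage. The vector $y$ holds all other variables. The convex set $\mathcal P_t$ describes power limits, generation and the network, and the cost $f_t$ is convex. Spillage or shortage $e_i$ is charged at the price cap $\overline C_i>0$. We suppose that the infimum is finite.

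We write

$$
\|u\|=\sum_i\overline C_i|u_i|,\qquad K=\sum_i\overline C_iE_i .
$$

Thus $K$ is the value of the total capacity at the cap. We use only the following properties of (1).

**Assumption 1 (Convexity and price cap).** For each history, $\ell_t$ is continuous and jointly convex on $\mathbb R^n\times\mathcal S$, and $|\ell_t(z,s)-\ell_t(z',s)|\le\|z-z'\|$.

Model (1) satisfies this assumption because partial minimization preserves convexity and a change in $z$ can be absorbed by $e$.

**Assumption 2 (Information).** Decisions affect neither $(\omega_t)$ nor $(\xi_t)$. Given the whole sequence $(\omega_t)$, the shocks are independent, and the law $\nu_t$ of $\xi_t$ depends only on $\omega_{[t]}$.

The process $(\omega_t)$ itself may be deterministic, seasonal or arbitrarily dependent over time.

**Assumption 3 (Non-degenerate shocks).** One of the following conditions holds for all periods and histories.

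**(G)** The law $\nu_t$ is the convolution of a nonsingular Gaussian law $\mathcal N(0,\Sigma_t)$ with some other law, and $u^\top\Sigma_t^{-1}u\le D^2$ for all $u\in\mathcal S-\mathcal S$. In this case, set $\tau=3D^2+9$.

**(A)** There are constants $L\ge1$ and $\alpha>0$, and functions $q_t\ge0$, such that $\nu_t(dx)\ge q_t(x)\,dx$ and

$$
\int\min\{q_t(x),q_t(x+u/L)\}\,dx\ge\alpha\qquad\text{for all }u\in\mathcal S-\mathcal S .
$$

In this case, set $\tau=12L^2/\alpha$.

For independent Gaussian shocks with standard deviations $\sigma_i$ and arbitrary means, (G) holds with

$$
D^2=\sum_{i=1}^n\left(\frac{E_i}{\sigma_i}\right)^2. \tag{2}
$$

Translation is continuous in $L^1$, so any fixed law with a nonzero absolutely continuous part satisfies (A) for some $L$ and $\alpha$. This includes bounded shocks.

All data are Borel functions of histories in Borel spaces. We assume that $\|\xi_t\|$ and $\max_s|\ell_t(0,s)|$ have finite conditional expectations given every history.

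### 2.2. Definition of the horizons

Let $H\ge1$ be the decision horizon and $T\ge H$ the planning horizon. Let $\mathcal V$ be the set of convex functions on $\mathcal S$ that are 1-Lipschitz for $\|\cdot\|$. A terminal cost $g$, which may depend on $\omega_{[T]}$, is *admissible* if it lies in $\mathcal V$ for every history and is integrable in the sense above. Examples are a free final level ($g=0$), a terminal price within the cap, and a penalized target $g(s)=\|s-S^{\rm end}\|$.

The cost-to-go functions are given by $V_T^g=g$ and

$$
J_t^g(z)=\min_{s\in\mathcal S}\{\ell_t(z,s)+V_t^g(s)\},\qquad
V_{t-1}^g(s)=\mathbb E\left[J_t^g(s+\xi_t)\,\middle|\,\omega_{[t-1]}\right]. \tag{3}
$$

Measurable minimizers in (3) define an optimal non-anticipative policy [17]. By Assumption 1, each $J_t^g$ is convex and 1-Lipschitz, so $V_t^g\in\mathcal V$. In particular, any finite continuation beyond $T$ that satisfies Assumptions 1 and 2 acts on the first $T$ periods through an admissible $g$.

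For a policy $\pi$ over the decision horizon, define its cost and its suboptimality by

$$
Z^g(\pi)=\mathbb E^\pi\Big[\sum_{t=1}^H\ell_t(z_t,s_t)+V_H^g(s_H)\Big],\qquad
\Delta Z^g(\pi)=Z^g(\pi)-\min_{\pi'}Z^g(\pi').
$$

The following notion is close to the $\varepsilon$-sufficient horizon of [6].

**Definition 1 ($\varepsilon$-forecast horizon).** The planning horizon $T$ is an *$\varepsilon$-forecast horizon* if a single policy $\pi$ satisfies $\Delta Z^g(\pi)\le\varepsilon$ for every admissible $g$.

Adding a constant to a cost-to-go function changes no decision. We therefore compare such functions through the oscillation $\operatorname{osc}f=\sup f-\inf f$. Any $f,\hat f\in\mathcal V$ satisfy $\operatorname{osc}(f-\hat f)\le2K$.

## 3. Characterization of approximate forecast horizons

### 3.1. A sufficient planning horizon

In the main result, $g$ represents the true future and $\hat g$ is the terminal cost that the operator uses. The proof is in Appendix A.

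**Theorem 1.** *Let Assumptions 1–3 hold, and let $g$ and $\hat g$ be admissible. For every $0\le t\le T$ and every history,*

$$
\operatorname{osc}\big(V_t^g-V_t^{\hat g}\big)\le2K\,e^{-(T-t)/\tau}. \tag{4}
$$

*Every policy $\hat\pi$ that minimizes $Z^{\hat g}$ satisfies*

$$
\Delta Z^g(\hat\pi)\le2K\,e^{-(T-H)/\tau}. \tag{5}
$$

*Hence, for $0<\varepsilon\le2K$, every $T\ge H+\tau\ln(2K/\varepsilon)$ is an $\varepsilon$-forecast horizon.*

The costs enter this horizon only through the cap, and only logarithmically. Discounted costs also satisfy Assumption 1, so the same horizon works for every discount factor.

The shocks need not drive the storage to its limits. The operator may have enough power to cancel them, and the optimal policy may be discontinuous or non-unique.

### 3.2. Suboptimality over an infinite horizon

Theorem 1 also controls the errors that accumulate over successive decision horizons. The next two results are proved in Appendix B.

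**Corollary 1.** *Let Assumptions 1–3 hold for all $t\ge1$.*

1. *Fix $s^\circ\in\mathcal S$. As $T\to\infty$, the functions $V_t^g-V_t^g(s^\circ)$ converge uniformly to a limit that does not depend on the admissible terminal costs. The error is at most $2Ke^{-(T-t)/\tau}$.*

2. *If (G) holds with $\Sigma_t=\operatorname{diag}(\sigma_i^2)$, then for $t<T$ the marginal values of energy satisfy*
$$
\big|\partial_iV_t^g-\partial_iV_t^{\hat g}\big|\le\frac{2K}{\sigma_i\sqrt{2\pi}}\,e^{-(T-t-1)/\tau}.
$$

3. *Consider the rolling policy that, every $H$ periods, solves (3) over the next $T$ periods with any admissible terminal cost. For every multiple $N$ of $H$, its expected cost over the first $N$ periods exceeds that of any non-anticipative policy by at most*
$$
K+\frac{2KN}{H}\,e^{-(T-H)/\tau}.
$$

For a stationary problem, the first statement says that relative value iteration converges geometrically, at an explicit rate.

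### 3.3. Errors in distant data

Errors inside the planning horizon are damped at the same rate.

**Proposition 1.** *In the setting of Theorem 1, suppose that the operator plans with stage costs $\hat\ell_t$ in place of $\ell_t$ for $H<t\le T$. Suppose that these satisfy Assumption 1 and that $\operatorname{osc}(\ell_t-\hat\ell_t)\le\delta_t$ for every history. Then every policy $\hat\pi$ that is optimal in the operator's model satisfies*

$$
\Delta Z^g(\hat\pi)\le2Ke^{-(T-H)/\tau}+\sum_{t=H+1}^T\min\Big\{\delta_t,\ (2K\delta_t^2)^{1/3}e^{-(t-H)/\tau}\Big\}.
$$

For example, take a price-taker with power limits $\overline P^{\rm C}$ and $\overline P^{\rm D}$. A price error of at most $c$ in period $t$ gives $\delta_t=c\,\Delta t\,(\overline P^{\rm C}+\overline P^{\rm D})$.

### 3.4. A necessary planning horizon

No terminal cost, and no other decision rule, can improve the order of Theorem 1 for Gaussian shocks. The proof is in Appendix C.

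**Theorem 2.** *Let $H\ge1$ and $r_1,\dots,r_n>0$, and put $D^2=\sum_ir_i^2$. There is an instance of (1) with $n$ lossless storage systems at one bus, no power limits, deterministic costs, and independent Gaussian shocks with $E_i/\sigma_i=r_i$, that has the following property. For every $T\ge H$ and every policy $\pi$, possibly randomized, one of two fixed linear admissible terminal costs $g$ gives*

$$
\Delta Z^g(\pi)\ge\frac K8\,e^{-\pi^2(T-H)/D^2}.
$$

Let $T_\varepsilon$ be the shortest planning horizon that is an $\varepsilon$-forecast horizon for all instances that satisfy Assumptions 1, 2 and (G) with given $K$ and $D$. Costs can be rescaled, so for $\varepsilon\le K/8$ the two theorems give

$$
\frac{D^2}{\pi^2}\ln\frac{K}{8\varepsilon}\ \le\ T_\varepsilon-H\ \le\ \Big\lceil(3D^2+9)\ln\frac{2K}{\varepsilon}\Big\rceil. \tag{6}
$$

When $D\ge1$ and $\varepsilon\le K/16$, the two sides agree up to an absolute constant.

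### 3.5. Non-existence without shocks or without convexity

Neither randomness nor convexity suffices alone. The examples are in Appendix D.

**Proposition 2.** *Suppose that we drop either Assumption 3 or the convexity in Assumption 1, and keep all other assumptions. Then there is an instance with one storage system that has no $\varepsilon$-forecast horizon for any $\varepsilon<K/4$.*

## 4. Application

**Arbitrage with reserve activation.** Take $n=1$ and $f_t=\Delta t\,C_t(p^{\rm C}-p^{\rm D})$, with bounded powers. This is the model of [2] with the complementarity constraint relaxed and a penalized imbalance added. Suppose that reserve activation perturbs the state by independent Gaussian shocks of standard deviation $\sigma$. Then $\tau=3(E/\sigma)^2+9$ for every price sequence. This includes the sequences for which [2] shows that the deterministic problem has no forecast horizon.

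**Hydrothermal scheduling.** Cascades, thermal units and a meshed DC network can all be written into $\mathcal P_t$. Assumption 2 holds when inflows are independent given an observed weather regime, as in Markov-chain versions of stochastic dual dynamic programming [18]. If the inflow laws satisfy Assumption 3, Theorem 1 says how many stages to append to the study period.

**Evolving forecasts.** In the martingale model of forecast evolution [19], each period brings an inflow surprise and a revision of the forecasts. Suppose that these are jointly Gaussian with a nonsingular covariance, and independent across periods. Put the revision into $\omega_t$. Then Assumption 2 and condition (G) hold, with $\Sigma_t$ the conditional covariance of the surprise given the revision.

**Fleets.** Consider $n$ identical systems with independent Gaussian shocks and $E/\sigma=r\ge1$. Operated alone, each needs a look-ahead of order at most $r^2\ln(K/\varepsilon)$. By Theorem 2, the connected fleet can need order $nr^2\ln(K/\varepsilon)$ at the same relative accuracy $\varepsilon/K$. The reason is that capacities add, while independent shocks partly cancel. A horizon that suffices for each unit alone may therefore be too short for the fleet.

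## 5. Practical use and scope

To use the results, one computes $K$ and $\tau$, chooses a tolerated loss $\varepsilon$ per decision horizon, and sets $T=H+\lceil\tau\ln(2K/\varepsilon)\rceil$. No scheduling problem has to be solved beforehand. This is a worst-case guarantee, and a given instance may need much less. For large $D$ and small $\varepsilon$, the ratio of the two sides of (6) tends to $3\pi^2$. We have not determined the best constant.

The scope is limited in four ways.

1. **The shock must reach every coordinate of the state.** Uncertain prices or loads alone do not meet Assumption 3. A battery without shocks is covered if it returns to a fixed level in each period, since it can then be placed inside $\mathcal P_t$.
2. **Part of the shock must leave the forecasts unchanged.** A pure autoregressive inflow model violates Assumption 2 or 3, depending on whether its innovation is placed in $\xi_t$ or in $\omega_t$.
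3. **The stage problem must be convex.** Commitment decisions and the ban on simultaneous charging and discharging have to be relaxed.
4. **The operator solves the risk-neutral stochastic program (3).** We do not bound the additional error caused by sampling the shocks or replacing them by a point forecast.

## 6. Conclusion

For convex storage problems with a price cap and non-degenerate, uninformative additive shocks, a sufficient planning horizon can be computed from the capacities and the shock distribution. With Gaussian shocks, the worst-case look-ahead is of order $D^2\ln(K/\varepsilon)$. The proof uses only Assumptions 1–3, so it also applies to inventory and other convex multistage problems that satisfy them.

Natural next steps are to find the best constant in (6), to treat autoregressive and rank-deficient shocks, and to allow risk aversion.

## Appendix A. Proof of Theorem 1

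Let $f$ and $\hat f$ be real functions on a convex set $X$. For $x,x'\in X$ and $\theta\in[0,1]$, put $u=x'-x$ and

$$
\Psi_{f,\hat f}(x,x',\theta)=f(x+\theta u)+\hat f(x'-\theta u)-f(x)-\hat f(x').
$$

This quantity is $0$ at $\theta=0$ and equals $(f-\hat f)(x')-(f-\hat f)(x)$ at $\theta=1$. Define

$$
M_X(f,\hat f)=\frac{3\sqrt3}{2}\ \sup_{x,x'\in X,\ 0<\theta<1}\ \sqrt{1-\theta}\ \Psi_{f,\hat f}(x,x',\theta).
$$

Taking $x=x'$ shows that $M_X\ge0$. We first compare $M$ with the oscillation.

**Lemma 1.** *If $f$ and $\hat f$ are convex, then $M_X(f,\hat f)\le\operatorname{osc}(f-\hat f)$. If $f,\hat f\in\mathcal V$, then also*

$$
\operatorname{osc}(f-\hat f)\le(2K)^{1/3}M_{\mathcal S}(f,\hat f)^{2/3}.
$$

*Proof.* By convexity,

$$
\Psi_{f,\hat f}(x,x',\theta)\le\theta\big[f(x')-f(x)\big]+\theta\big[\hat f(x)-\hat f(x')\big]\le\theta\operatorname{osc}(f-\hat f).
$$

The maximum of $\theta\sqrt{1-\theta}$ is $2/(3\sqrt3)$, which proves the first claim.

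Now let $f,\hat f\in\mathcal V$, and write $M=M_{\mathcal S}(f,\hat f)$. The first claim gives $M\le2K$. Take $a\in(0,1]$ and $\theta=1-a/3$. The points $x+\theta u$ and $x'-\theta u$ lie within distance $aK/3$ of $x'$ and $x$, respectively. Hence

$$
(f-\hat f)(x')-(f-\hat f)(x)\le\Psi_{f,\hat f}(x,x',\theta)+\frac{2Ka}{3}\le\frac{2M}{3\sqrt a}+\frac{2Ka}{3}.
$$

If $M>0$, choose $a=(M/2K)^{2/3}$. The right side is then $2Ka$, as required. If $M=0$, let $a\to0$. ∎

Next, we consider the minimization in (3).

**Lemma 2.** *Let $\ell$ and $\hat\ell$ satisfy Assumption 1, and let $V,\hat V\in\mathcal V$. Put $J(z)=\min_{s\in\mathcal S}\{\ell(z,s)+V(s)\}$, and define $\hat J$ likewise. Then*

$$
M_{\mathbb R^n}(J,\hat J)\le M_{\mathcal S}(V,\hat V)+\operatorname{osc}(\ell-\hat\ell).
$$

*Proof.* Fix $z$, $z'$ and $\theta$. Let $s$ attain $J(z)$, and let $s'$ attain $\hat J(z')$. Use $s+\theta(s'-s)$ as a feasible decision for $J(z+\theta(z'-z))$, and $s'-\theta(s'-s)$ as a feasible decision for $\hat J(z'-\theta(z'-z))$. This gives

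$$
\Psi_{J,\hat J}(z,z',\theta)\le\Psi_{\ell,\hat\ell}\big((z,s),(z',s'),\theta\big)+\Psi_{V,\hat V}(s,s',\theta).
$$

Multiply by $\frac{3\sqrt3}{2}\sqrt{1-\theta}$ and apply the first part of Lemma 1 to the convex functions $\ell$ and $\hat\ell$. ∎

To handle the expectation in (3), we couple two copies of the shock so that they differ only along a prescribed direction. Set

$$
\gamma=1-\frac{3}{2\tau}.
$$

Thus $\gamma=1-1/(2D^2+6)$ under (G), and $\gamma=1-\alpha/(8L^2)$ under (A).

**Lemma 3.** *Let $\nu$ satisfy (G) or (A). For every $u\in\mathcal S-\mathcal S$ and $\theta\in(0,1)$, there are a random vector $\xi$ and a random number $\kappa\ge-\theta$ such that $\xi$ and $\xi+\kappa u$ both have law $\nu$, and*

$$
\mathbb E\big[\sqrt{1+\kappa}\ \mathbf 1\{\kappa>-\theta\}\big]\le\gamma. \tag{A.1}
$$

*Proof.* We use the inequality

$$
\sqrt{1+x}+\sqrt{1-x}\le2-x^2/4\qquad(|x|\le1). \tag{A.2}
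$$

It holds because the square of the left side is $2+2\sqrt{1-x^2}\le4-x^2$.

*Case (A).* Let $\delta=\min\{\theta,1/L\}$ and $v=\delta u$. The set $\mathcal S-\mathcal S$ is convex and contains $0$, so it contains $Lv$. Therefore the function

$$
\mu(x)=\tfrac12\min\{q(x),q(x+v)\}
$$

has integral $p\ge\alpha/2$.

Since $\mu(x)+\mu(x-v)\le q(x)$, we can split $\nu$ into three nonnegative parts: $\mu(x)\,dx$, $\mu(x-v)\,dx$ and a remainder. Draw $\xi$ from this mixture, and set $\kappa=\delta$, $-\delta$ or $0$ according to the part chosen. Adding $\kappa u$ exchanges the first two parts and fixes the third, so $\xi+\kappa u$ has law $\nu$.

If $\delta<\theta$, then $\delta=1/L$. By (A.2), the left side of (A.1) is then

$$
1-p\big(2-\sqrt{1+\delta}-\sqrt{1-\delta}\big)\le1-\frac{\alpha}{8L^2}.
$$

If $\delta=\theta$, the left side is $1-p(2-\sqrt{1+\theta})\le1-\alpha/4\le\gamma$.

*Case (G).* By the Cauchy–Schwarz inequality, $\Sigma-uu^\top/D^2$ is positive semidefinite. Hence $\nu$ is the law of $\xi=(G/D)u+\zeta$, where $G$ is standard normal and $\zeta$ is independent of $G$.

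Let $\varphi$ be the standard normal density, and put $a=\theta D$. Independently of $\zeta$, set

$$
G'=\begin{cases}G-a&\text{with probability }\min\{1,\varphi(G-a)/\varphi(G)\},\\-G&\text{otherwise.}\end{cases}
$$

The first branch contributes $\min\{\varphi(y),\varphi(y+a)\}$ to the density of $G'$ at $y$. The second contributes $(\varphi(y)-\varphi(y+a))_+$, which is positive exactly when $y>-a/2$. The sum is $\varphi(y)$, so $G'$ is standard normal.

Put $\kappa=(G'-G)/D$. Then $\xi+\kappa u=(G'/D)u+\zeta$ has law $\nu$. On the first branch $\kappa=-\theta$, and on the second $\kappa=2G'/D>-\theta$. The left side of (A.1) is therefore

$$
\int_{-a/2}^\infty\sqrt{1+2y/D}\,\big(\varphi(y)-\varphi(y+a)\big)\,dy
\le\int_{-D/2}^\infty\sqrt{1+2y/D}\,\big(\varphi(y)-\varphi(y+D)\big)\,dy .
$$

The inequality holds because $0<y+a<y+D$ on the first range, and the second integrand is nonnegative.

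Let $\psi(x)=\operatorname{sgn}(x)\sqrt{|x|}$ and $Y=2G/D$. Substituting $y\mapsto-D-y$ in the term with $\varphi(y+D)$ shows that the last integral equals $\mathbb E\,\psi(1+Y)$. By symmetry, this is $\mathbb E\,m(Y)$, where

$$
m(x)=\tfrac12\big(\psi(1+x)+\psi(1-x)\big).
$$

We claim that $m(x)\le1-x^2/(8+2x^2)$ for all $x$. Both sides are even, and for $0\le x\le1$ the claim follows from (A.2). For $x>1$,

$$
m(x)=\frac1{\sqrt{x+1}+\sqrt{x-1}}\le\frac1{\sqrt{2x}}.
$$

On $(1,2]$, this is below $3/4$, while the claimed bound is at least $3/4$. For $x>2$, it is below $1/2$, while the claimed bound exceeds $1/2$. This proves the claim.

Finally, $\mathbb EY^2=4/D^2$ and $\mathbb EY^4=48/D^4$. The Cauchy–Schwarz inequality gives

$$
1-\mathbb E\,m(Y)\ge\mathbb E\frac{Y^2}{8+2Y^2}\ge\frac{(\mathbb EY^2)^2}{8\,\mathbb EY^2+2\,\mathbb EY^4}=\frac1{2D^2+6}.\qquad∎
$$

The next lemma is the source of the contraction.

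**Lemma 4.** *Let $\nu$ have a finite mean and satisfy (G) or (A). Let $J$ and $\hat J$ be Lipschitz on $\mathbb R^n$. Put $U(s)=\int J(s+\xi)\,\nu(d\xi)$, and define $\hat U$ likewise. Then*

$$
M_{\mathcal S}(U,\hat U)\le\gamma\,M_{\mathbb R^n}(J,\hat J).
$$

*Proof.* Fix $x,x'\in\mathcal S$ and $\theta\in(0,1)$, and let $u=x'-x$. Take $(\xi,\kappa)$ from Lemma 3, and set

$$
\xi'=\xi+\kappa u,\qquad z=x+\xi,\qquad z'=x'+\xi',\qquad\tilde\theta=\frac{\theta+\kappa}{1+\kappa}.
$$

Then $z'-z=(1+\kappa)u$, $\tilde\theta\in[0,1)$ and $1-\tilde\theta=(1-\theta)/(1+\kappa)$. Moreover,

$$
z+\tilde\theta(z'-z)=(x+\theta u)+\xi',\qquad z'-\tilde\theta(z'-z)=(x'-\theta u)+\xi .
$$

Each of the four points has thus received a shock of law $\nu$, and the four points again form a configuration of the kind that defines $\Psi$. Consequently,

$$
\Psi_{U,\hat U}(x,x',\theta)=\mathbb E\,\Psi_{J,\hat J}(z,z',\tilde\theta).
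$$

If $\kappa=-\theta$, then $\tilde\theta=0$ and the integrand vanishes. Otherwise $\tilde\theta\in(0,1)$, and the definition of $M$ gives

$$
\frac{3\sqrt3}{2}\sqrt{1-\theta}\ \Psi_{J,\hat J}(z,z',\tilde\theta)\le\sqrt{1+\kappa}\ M_{\mathbb R^n}(J,\hat J).
$$

Take expectations and apply (A.1). ∎

*Proof of Theorem 1.* For later use, we let the two problems have different stage costs $\ell_t$ and $\hat\ell_t$, with $\operatorname{osc}(\ell_t-\hat\ell_t)\le\delta_t$. In Theorem 1, all $\delta_t$ are zero. Write $V_t$ and $\hat V_t$ for the two cost-to-go functions, and let $b_t$ be the supremum of $M_{\mathcal S}(V_t,\hat V_t)$ over all histories.

Fix $\omega_{[t]}$. By Lemmas 2 and 4, the averages $U_t$ and $\hat U_t$ of $J_t$ and $\hat J_t$ under $\nu_t$ satisfy $M_{\mathcal S}(U_t,\hat U_t)\le\gamma(b_t+\delta_t)$. By Assumption 2, the pair $(V_{t-1},\hat V_{t-1})$ is the average of $(U_t,\hat U_t)$ over $\omega_t$, given $\omega_{[t-1]}$. Since $\Psi$ is linear in the pair of functions,

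$$
b_{t-1}\le\gamma\,(b_t+\delta_t). \tag{A.3}
$$

Lemma 1 gives $b_T\le2K$. With all $\delta_t=0$, we obtain $b_t\le2K\gamma^{T-t}$. The second part of Lemma 1 then yields

$$
\operatorname{osc}(V_t-\hat V_t)\le2K\gamma^{2(T-t)/3}\le2Ke^{-(T-t)/\tau},
$$

which is (4).

To obtain (5), let $\beta$ bound $\operatorname{osc}(V_H-\hat V_H)$ for all histories, and put $c=\min_s(V_H-\hat V_H)(s)$. The variable $c$ depends only on $\omega_{[H]}$, so its expectation is the same under every policy. For any $\pi$,

$$
Z^g(\hat\pi)\le Z^{\hat g}(\hat\pi)+\mathbb Ec+\beta\le Z^{\hat g}(\pi)+\mathbb Ec+\beta\le Z^g(\pi)+\beta. \tag{A.4}
$$

Together with (4), this proves (5). ∎

## Appendix B. Proofs of Corollary 1 and Proposition 1

We use two elementary facts. In the notation of Lemma 2, $\operatorname{osc}(J-\hat J)\le\operatorname{osc}(V-\hat V)+\operatorname{osc}(\ell-\hat\ell)$. Also, averaging does not increase a bound on the oscillation.

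*Proof of Corollary 1.*

1. Consider any problem with horizon $T'\ge T$. Its cost-to-go at $T$ is an admissible terminal cost for horizon $T$. By (4), the normalized functions for the two horizons differ by at most $2Ke^{-(T-t)/\tau}$, whatever their terminal costs. The Cauchy criterion gives the claim.

2. Fix $\omega_{[t+1]}$, and let $F=J_{t+1}^g-J_{t+1}^{\hat g}$. By (4), $\operatorname{osc}F\le\beta$, where $\beta=2Ke^{-(T-t-1)/\tau}$. Let $W$ be the centered Gaussian component of the shock. Differentiating its density gives
$$
\partial_i\,\mathbb EF(s+\xi_{t+1})=\sigma_i^{-2}\,\mathbb E\big[W_i\,F(s+\xi_{t+1})\big].
$$
Subtracting a constant, we may assume that $0\le F\le\beta$. The absolute value of the right side is then at most $\beta\sigma_i^{-2}\mathbb E(W_i)_+=\beta/(\sigma_i\sqrt{2\pi})$. The derivatives are bounded, so we may average over $\omega_{t+1}$.

3. Let $V_t^*$ be the cost-to-go for horizon $N+T$ with zero terminal cost, and put $\beta=2Ke^{-(T-H)/\tau}$. At each replanning time $t=0,H,\dots,N-H$, the function $V_{t+T}^*$ is admissible. Applying (5) conditionally on the past, the rolling policy satisfies
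$$
\mathbb E\Big[\sum_{j=t+1}^{t+H}\ell_j+V_{t+H}^*(s_{t+H})\Big]\le\mathbb EV_t^*(s_t)+\beta .
$$
Summing over the replanning times gives, for any policy $\pi$,
$$
\mathbb E\Big[\sum_{j=1}^N\ell_j+V_N^*(s_N)\Big]\le V_0^*(s_0)+\frac{N\beta}H\le\mathbb E^\pi\Big[\sum_{j=1}^N\ell_j+V_N^*(s_N)\Big]+\frac{N\beta}H .
$$
The two terms in $V_N^*$ differ by at most $K$, because $\operatorname{osc}V_N^*\le K$ and the law of $\omega_{[N]}$ does not depend on the policy. ∎

*Proof of Proposition 1.* Pass from the true model to the operator's model by changing first the terminal cost and then one stage cost at a time. By (4), the first change alters $V_H$ by at most $2Ke^{-(T-H)/\tau}$ in oscillation.

Now take two models that differ only in period $t$. Their cost-to-go functions at $t$ coincide, so $b_t=0$ by Lemma 1. Then (A.3) gives $b_H\le\gamma^{t-H}\delta_t$. By Lemma 1, the change in $V_H$ has oscillation at most $(2K\delta_t^2)^{1/3}e^{-(t-H)/\tau}$. By the two facts above, this oscillation is also at most $\delta_t$.

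Oscillation is subadditive, so these bounds can be summed. The argument in (A.4) completes the proof. ∎

## Appendix C. Proof of Theorem 2

**The instance.** Set $\underline S_i=0$, $\overline S_i=r_i^2/D$ and $\overline C_i=\rho_i=\eta_i^{\rm C}=\eta_i^{\rm D}=\Delta t=1$. The shocks are centered, with $\sigma_i=r_i/D$. Then $E_i/\sigma_i=r_i$, the total capacity is $K=D$, and the total shock in each period is standard normal.

Let $f_t=0$. For $t\le H$, the bus can trade freely at price zero, so $\ell_t=0$. For $t>H$, the bus is isolated, which means that $\sum_i(p_i^{\rm C}-p_i^{\rm D})=0$. The systems can still exchange energy with one another, so

$$
\ell_t(z,s)=\Big|\sum_i(s_i-z_i)\Big|.
$$

Let $x=\sum_is_i-D/2$, which ranges over $I=[-D/2,D/2]$, and let $g^\pm(s)=\pm x$. Up to a constant, these terminal costs arise if energy can be traded in period $T+1$ at price $\mp1$.

**The cost-to-go.** With $k$ periods left, the cost-to-go for $g^+$ is a convex 1-Lipschitz function $v_k(x)$. By symmetry, the cost-to-go for $g^-$ is $v_k(-x)$. Since $v_k$ is 1-Lipschitz, it is optimal to move to the nearest point of $I$ after each shock. With $\Pi$ the projection onto $I$ and $G$ standard normal,

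$$
v_0(x)=x,\qquad v_{k+1}(x)=\mathbb E\big[v_k(\Pi(x+G))+\operatorname{dist}(x+G,I)\big].
$$

Differentiating gives

$$
v_{k+1}'(x)=\mathbb E\big[v_k'(x+G)\mathbf 1\{x+G\in I\}\big]+\mathbb P(x+G>D/2)-\mathbb P(x+G<-D/2).
$$

Let $B$ be a standard Brownian motion. Let $F_k(x)$ be the probability that the walk $x+B_1,\dots,x+B_k$ leaves $I$ and that its first exit is below $I$. Induction on $k$ gives

$$
v_k'(x)=1-2F_k(x).
$$

**The slope at the center.** By symmetry, $v_k'(0)=Q$, where $Q$ is the probability that $B_1,\dots,B_k$ all lie in $I$. Stop the martingale $e^{\pi^2t/(2D^2)}\cos(\pi B_t/D)$ at time $k$ or when $|B_t|=D/2$, whichever comes first. It vanishes at the boundary, so

$$
Q\ge e^{-\pi^2k/(2D^2)}. \tag{C.1}
$$

**The slope near the center.** Let $0\le h\le D/4$. Run one Brownian motion from $0$. Let a second one start from $-h$, follow the mirror image of the first about $-h/2$ until they meet, and coincide with it afterwards.

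With probability $1-2h/D$, the first path reaches $-h/2$ before $-h/2+D/4$. Both paths then stay in $I$ until they meet, so the two walks exit in the same way. Hence $F_k(-h)-F_k(0)\le2h/D$, and

$$
v_k'(-h)\ge Q-4h/D.
$$

Integrating over $0\le h\le QD/4$ gives

$$
v_k(0)-\min_Iv_k\ge DQ^2/8. \tag{C.2}
$$

**The loss.** Take $k=T-H$. Every level $x_H\in I$ can be reached at no cost. For any policy, convexity and (C.2) therefore give

$$
\Delta Z^{g^+}(\pi)+\Delta Z^{g^-}(\pi)=\mathbb E^\pi\big[v_k(x_H)+v_k(-x_H)\big]-2\min_Iv_k\ge DQ^2/4 .
$$

One of the two losses is at least $DQ^2/8$. Since $K=D$, the theorem follows from (C.1). ∎

## Appendix D. Proof of Proposition 2

**Without shocks.** Take the instance of Appendix C with $n=1$, and set $\xi_t=0$. Then $v_k(x)=x$ for all $k$. The losses of any policy under $g^+$ and $g^-$ sum to $K$, so one of them is at least $K/2$.

**Without convexity.** Measure the level from half capacity, and let $\mathcal S=[-3,3]$ and $\overline C=1$, so that $K=6$. Let the shocks be independent and uniform on $[-1,1]$. Condition (A) holds with $L=6$ and $\alpha=1/2$. Set $g^\pm(s)=\pm s/2$ and

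$$
\ell_t(z,s)=3(3-|s|)+|s-z|\,\mathbf 1\{t>H\}.
$$

The cost-to-go functions are still 1-Lipschitz. The first term of $\ell_t$ has slope $3$ in absolute value, so every minimum in (3) is attained at $s=\pm3$.

Write $V_t=V_t^{g^+}$. We claim that $V_t(\pm3)=c_t\pm3/2$ for $H\le t\le T$, for some constants $c_t$. This holds at $T$. Suppose that it holds at some $t>H$, and start period $t$ from an endpoint. Returning to that endpoint costs $|\xi_t|\le1$. Moving to the other costs at least $5$ and saves at most $3$. Returning is thus optimal, so $V_{t-1}(\pm3)=V_t(\pm3)+1/2$. This proves the claim.

The optimal cost under either terminal cost is therefore $c_H-3/2$. By symmetry and the Lipschitz property, the costs of any decision $s_H=s$ under $g^+$ and $g^-$ sum to at least

$$
6(3-|s|)+V_H(s)+V_H(-s)\ge2c_H .
$$

The two losses sum to at least $3$, so one of them is at least $3/2=K/4$. This holds for every $T$. ∎
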